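# Polynomial-Time Online Client Selection with Budget Carry-Over for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client selection in Hierarchical Federated Learning (HFL) poses an APX-hard assignment problem in every round, with one budget for each of the $M$ Edge Servers (ESs). Known policies either call an exponential-time solver or settle for a fraction of the Oracle utility. We ask how much unspent budget $W$ an ES must be allowed to keep for a polynomial-time policy to match the exact Oracle. If each ES overlaps boundedly many others and the network does not react to the selections, a constant number of client prices is necessary and sufficient, unless NP = RP. If such a network can adapt to past selections $J$ times, the optimal polynomial-time regret with known participation probabilities is $\Theta(M(J/W+\sqrt J))$, for every $W$ above a constant. Learning the probabilities adds a sublinear term. When the overlaps change arbitrarily but are sparse in each round, $W=O(\log M)$ suffices in expected polynomial time for all horizons, whereas matching the fractional optimum for all horizons requires $W=\Omega(M)$.

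## I. Introduction

In Federated Learning (FL), clients train a shared model without handing over their data. HFL places ESs between the clients and the cloud, so that most aggregation happens near the devices. Since slow clients miss the aggregation deadline, the Network Operator (NO) has to decide which clients to pay and to which ES each should report. Qu et al. [1] modeled this decision as a contextual combinatorial bandit. Their COCS policy has regret $\tilde O(T^{(2\alpha+2)/(3\alpha+2)})$ over $T$ rounds, where $\alpha$ is the Hölder exponent of the participation probabilities.

The obstacle to running such a policy at scale is computation. The regret bound requires an exact solution of a generalized assignment problem in every exploitation round. An approximate solver guarantees only a fraction of the Oracle utility, which permits linear regret.

This obstacle is tied to a convention of the model: money that an ES does not spend in a round is lost. Suppose instead that the ES may keep up to $W$ of it. It receives no extra money and never borrows. How large must $W$ be before the hardness disappears?

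In this paper, we answer this question with a policy called Budget Carry-over Client Selection (BCCS) and a matching hardness theorem. Money is measured in units of the highest client price. The contributions are as follows:

1) Suppose that each ES overlaps at most $d$ others and that the network does not react to the selections. Then $W=4(d+2)$ suffices. With known probabilities, BCCS runs in polynomial time and its regret against the exact Oracle does not grow with $T$. With unknown probabilities, its regret is $\tilde O(T^{(\alpha+2)/(2\alpha+2)})$. If $W<1/2$, efficient policies have linear regret unless NP = RP.

2) When the overlaps change arbitrarily, $W=O(\Delta+\log M)$ suffices in expected polynomial time, where $\Delta$ measures the overlap within a single round. For constant $\Delta$, this is exponentially less than any lossless rounding of the linear relaxation needs over all horizons.

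3) When the network can adapt $J$ times, the regret caused by the restriction to polynomial time is $\Theta(M(J/W+\sqrt J))$. This holds for bounded overlap degree and price ratio, and for every $W$ above a constant. The lower bound assumes NP ≠ RP and applies even to $W=\infty$.

Section II discusses earlier work, and Section III gives the model. Section IV presents BCCS and its analysis. Section V treats changing overlaps, Section VI gives the lower bounds, and Section VII concludes. All proofs are in the appendices.

## II. Related Work

Three lines of work are relevant: combinatorial client selection, budgets that span several rounds, and online rounding.

Our model is that of [1], which builds on [2]. Efficient combinatorial bandit policies for NP-hard problems are usually compared with a fraction of the optimum [3]. Generalized assignment is APX-hard [4], and the best published ratio that we know is slightly above $1-1/e$ [5]. Shmoys and Tardos [6] reach the optimum by exceeding each capacity by one item. Repeating their solution can overspend in every round, which our model forbids.

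Semi-bandits with knapsacks [7] have a total budget, and the anytime constraint of [8] corresponds to $W=\infty$. Both concern stationary stochastic inputs. Lyapunov control loses $O(1/W)$ per round with queues of size $W$, even on arbitrary sample paths [9]. Our $T/W$ upper bound for $J=T$ is therefore of a known type. The dependence on $J$ and the matching hardness are new, as far as we know. Flexible budgets have also been studied for competitive ratios in Adwords [10]. The closest hardness result is that of Shah, Tse and Tsitsiklis [11], on delay in network scheduling.

Rounding assignments online with small cumulative error is the carpool problem [12]. For $T$ edges on $M$ vertices, the optimal deterministic error is $\Theta(\min\{T^{1/3},M\})$ [12], [13]. Against oblivious inputs, $O(\sqrt{\log T})$ is achievable [14], also efficiently [15]. Lei [16] obtained the optimal $O((\log T)^{1/3})$ for unit weights by a nonconstructive argument. Bounds that hold for all $T$ must be linear in $M$, and Section V avoids this barrier by using the integrality of the Oracle.

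We borrow several tools. Bit-by-bit rounding is from [17]. Our ledgers are a weighted form of the pairwise local greedy rule of [12]. Keeping a random state stationary goes back to Kalai's carpool algorithm, reported in [18], and is also used in [19]. The confidence-bound argument for learning is standard.

## III. System Model and Problem Formulation

### A. Preliminary of Deadline Based HFL

There are $N$ clients, $M$ ESs and $T$ edge aggregation rounds. At the start of round $t$, NO sees the following data for each client $n$:

- the possibly empty set $\mathcal C_n^t\subseteq\{1,\dots,M\}$ of ESs covering it;
- its price $c_n^t$;
- a context $\phi^t_{n,m}\in[0,1]^2$ for each $m\in\mathcal C_n^t$.

A *selection* is a $0/1$ matrix $s=(s_{n,m})$, supported on the covered pairs, with at most one $1$ in each row. Conditionally on everything up to and including the selection, a selected pair meets the deadline with probability $p^t_{n,m}=p_{n,m}(\phi^t_{n,m})$. NO observes the outcomes of the selected pairs. The utility is

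$$\mu(s;p^t)=\sum_{n,m}p^t_{n,m}s_{n,m},$$

which is $M$ times the expected utility of [1] for strongly convex HFL.

### B. Cost of Client Selection with Carry-Over

Each ES receives a budget $B$ in every round. We discard clients that cost more than $B$, and scale money so that $c^{\min}\le c_n^t\le 1\le B$ with $c^{\min}>0$. ES $m$ spends $e_m^t(s)=\sum_n c_n^ts_{n,m}$. Its savings start at $w_m^0=0$, and a policy must satisfy

$$e_m^t(s^t)\le B+w_m^{t-1},\qquad w_m^t=\min\{W,\;w_m^{t-1}+B-e_m^t(s^t)\} \tag{1}$$

with probability one. Thus an ES spends at most $tB$ in the first $t$ rounds, and no money passes between ESs. The model of [1] is the case $W=0$.

### C. Network Dynamics

The rounds are divided into $J$ consecutive *periods*, known to NO. At the start of a period, the network fixes the coverage, prices and contexts of all its rounds. It may do so arbitrarily, using the whole history.

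The network is *oblivious* if $J=1$ and *fully reactive* if $J=T$. A network that responds to selections with a delay of at least $\tau$ rounds has $J=\lceil T/\tau\rceil$.

Two ESs *overlap* if they cover a common client in some round. Let $d$ be a known bound on the number of ESs that overlap any given ES. For stationary ESs, $d$ depends only on the layout of the cells, however the clients move.

## IV. Budget Carry-Over Client Selection Policy

### A. Oracle Solution and Regret

An *instance* $I$ consists of coverage sets, prices, weights $p_{n,m}\in[0,1]$ and budgets $b_m\in[0,B]$. Its optimum over selections $s$ is

$$\textbf{P:}\qquad \mathrm{OPT}(I)=\max_s\ \mu(s;p)\quad\text{s.t.}\quad e_m(s)\le b_m,\ \ \forall m.$$

The *linear relaxation* of **P** allows nonnegative fractional entries with row sums at most one.

Let $I^t$ be the instance of round $t$ with weights $p^t$ and budgets $B$. The Oracle of [1] solves every $I^t$ exactly, without carry-over. The regret is

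$$R(T)=\sum_{t=1}^T\big(\mathrm{OPT}(I^t)-\mu(s^t;p^t)\big).$$

With known probabilities and unlimited computation, zero regret is possible for all $W$ and $J$.

### B. The BCCS Policy

BCCS cuts the periods into $J'$ *blocks* in total. In each block it runs a subroutine whose cumulative overspending is bounded and has mean zero.

**Definition 1.** ($D$-Selector.) Let $D\ge2$. Consider a randomized online procedure that receives at most $T$ instances $\hat I^1,\hat I^2,\dots$, with weights $\hat p^t$ and budgets $b^t$, all fixed before its coins are drawn. It is a *$D$-selector* if it outputs selections $s^t$ and vectors $\xi^t\in[-D,D]^M$, with $\xi^0=0$, such that:

- **(S1)** $e^t_m(s^t)\le b_m^t+\xi_m^t-\xi_m^{t-1}$, and $\xi_m^t=\xi_m^{t-1}$ whenever $b_m^t=0$;
- **(S2)** $\mathbb E[\xi_m^t]=0$ and $\mathbb E[(\xi_m^t)^2]\le D$;
- **(S3)** $\mathbb E[\mu(s^t;\hat p^t)]\ge \mathrm{OPT}(\hat I^t)-1/T$.

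Given a $D$-selector and $W\ge4D$, the policy has the following phases. We write $x_+=\max\{x,0\}$.

**Initialization Phase:** Set $H=\min\{W-2D,\ D+\sqrt{DJ'}\}$. Give each ES a virtual debt $z_m=H+D$.

**Estimation Phase:** At the start of a block, start the selector with fresh coins, and freeze the rule that computes the weights $\bar p^t$. If the probabilities are known, use $\bar p^t=p^t$ and let the blocks be the periods. Otherwise, use the index (3) below.

**Selection Phase:** In each round, ES $m$ repays

$$r_m^t=\min\{B,\lceil (z_m-H)_+\rceil\},$$

and $z_m$ decreases by $r_m^t$. NO gives the selector the current instance with weights $\bar p^t$ and budgets $B-r_m^t$, and plays its output.

**Update Phase:** At the end of the block, set $z_m\leftarrow(z_m+\xi_m)_+$, where $\xi$ is the selector's last vector.

### C. Performance Analysis

We first give two selectors. The first keeps a small ledger for each pair of overlapping ESs. Greedy decisions keep the ledgers bounded, and a hidden random sign on each ledger removes the bias of these decisions.

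**Lemma 1.** (Ledger Selector.) *There is a $(d+2)$-selector that solves one linear program per round.*

*Proof.* See Appendix A. □

**Lemma 2.** (One-Round Selector.) *For blocks of one round, every network has a polynomial-time $2$-selector.*

*Proof.* See Appendix A. □

The regret comes from repayments and from learning. We bound these parts separately.

**Lemma 3.** (Feasibility and Bound of Repayments.) *BCCS always satisfies (1). Moreover, for every $m$,*

$$\mathbb E\Big[\sum_t r_m^t\Big]\le 4D+5\sqrt{DJ'}+\frac{2DJ'}{W}.$$

*Proof.* See Appendix B. □

Learning uses the smoothness condition of [1].

**Assumption 1.** (Hölder Condition.) For known $L>0$ and $\alpha\in(0,1]$, every pair satisfies $|p_{n,m}(\phi)-p_{n,m}(\phi')|\le L\|\phi-\phi'\|^\alpha$.

Let $K=MB/c^{\min}$ and assume $KT\ge NM$. Set

$$h=\Big\lceil\Big(\tfrac{KT}{NM}\Big)^{\frac1{2\alpha+2}}\Big\rceil,\quad A=NMh^2,\quad \ell=\Big\lceil\sqrt{\tfrac{KT}{A}}\Big\rceil,\quad \eta=L\Big(\tfrac{\sqrt2}{h}\Big)^\alpha,\quad \Lambda=\log(2AKT^2). \tag{2}$$

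Partition $[0,1]^2$ into $h^2$ equal squares. An *arm* is a client-ES pair together with a square, so there are $A$ arms. Cut the periods into blocks of at most $\ell$ rounds, with $J'\le J+T/\ell$. If an arm has $\nu$ observations with mean $\tilde p$ at the start of a block, its index throughout the block is

$$\bar p=\min\{1,\ \tilde p+\eta+\sqrt{\Lambda/(2\nu)}\}, \tag{3}$$

with $\bar p=1$ if $\nu=0$. Let $\bar I^t$ be $I^t$ with the weights $\bar p^t$.

**Lemma 4.** (Bound of the Learning Loss.) *Under Assumption 1,*

$$\mathbb E\sum_t\big[\mathrm{OPT}(I^t)-\mathrm{OPT}(\bar I^t)+\mu(s^t;\bar p^t-p^t)\big]\le 2+2\eta KT+A\ell+2\sqrt{2\Lambda AKT}.$$

*Proof.* See Appendix C. □

**Theorem 1.** (Regret Upper Bound.) *Run BCCS with a $D$-selector and $4D\le W\le\infty$, and let*

$$\Psi(J)=\frac{2M}{c^{\min}}\Big(4D+5\sqrt{DJ}+\frac{2DJ}{W}\Big).$$

*If the probabilities are known, then $\mathbb E[R(T)]\le1+\Psi(J)$. If they are unknown and satisfy Assumption 1, then*

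$$\mathbb E[R(T)]=O\Big(\Psi(J)+(1+L+\sqrt\Lambda)\,(NM)^{\frac{\alpha}{2\alpha+2}}(KT)^{\frac{\alpha+2}{2\alpha+2}}\Big).$$

*One may take $D=d+2$ for any $J$, or $D=2$ with $J=T$ on any network.*

*Proof.* See Appendix D. □

For an oblivious network, $\Psi(1)=O(MD/c^{\min})$. Hence the lifetime cost of avoiding the exact solver is independent of $T$, $N$ and $B$. With the selectors of Lemmas 1 and 2, the bounds also hold against the optimum of the linear relaxation.

### D. Complexity Analysis

With either selector, a round requires one linear program and a polynomial-time rounding. Counters are stored only for arms that have occurred. The time per round is therefore polynomial in $N$, $M$, $\log T$ and the bit length of the data. As usual, we ignore the rounding of irrational parameters to polynomially many bits.

## V. BCCS for Changing Overlaps

If the ESs move, every pair may overlap at some time, and Lemma 1 requires $W=\Theta(M)$. Each individual round may still be sparse. Call a client *shared* in round $t$ if $|\mathcal C_n^t|\ge2$, and *private* if $|\mathcal C_n^t|=1$. Let $\Delta$ be a known bound such that

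$$\sum_{n\text{ shared}:\ m\in\mathcal C_n^t}|\mathcal C_n^t|\le\Delta\qquad\text{for all }m,t.$$

Sparsity does not help a policy that tries to collect the full value of the relaxation. The following is the lower-bound argument of [12], adapted to our model.

**Lemma 5.** (Barrier for the Relaxation.) *Let $W<(M-1)/2$ be a multiple of $1/2$. There is a random oblivious network with $\Delta=2$ on which every policy loses $\Omega(T)$ in expectation against the linear relaxation. The implied constant depends on $M$.*

*Proof.* See Appendix E. □

The Oracle is integral, so we do not need the full value of the relaxation. Our next selector first tests which clients the current state can round, whatever fractional values they later receive. It then forces the remaining clients to be integral and optimizes. The Oracle's selection stays feasible for this problem. The tests fail so rarely that exhaustive search over the remaining clients is cheap in expectation.

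**Theorem 2.** (Register Selector.) *For every integer $k\ge0$, there is a $D$-selector with $D=2^{17}(2\Delta+k+2)$. In each round it solves at most $\exp(M2^{-k})$ linear programs in expectation, and its other work is polynomial.*

*In particular, Theorem 1 holds with $D=O(\Delta+\log(2M))$ and expected polynomial time per round.*

*Proof.* See Appendix F. □

The carry-over in Theorem 2 does not depend on $T$. Each constant increase in it halves the exponent of the expected search time. The hard networks of the next section have $\Delta\le12$, so constant $\Delta$ does not make a single round easy.

The gain over carpool rounding concerns long horizons. When $T$ is polynomial in $M$, the discrepancy bounds of [14]–[16] are smaller than $\log M$. We have not optimized the constants.

## VI. Lower Bounds for Efficient Policies

Call a network *basic* if $B=1$, the prices lie in $\{1/2,1\}$, $N\le3M$, $d\le6$, and all pairs have the known probability function $p(\phi)=\phi_1\phi_2$. In our construction, $\phi_1$ plays the role of the downlink rate, and $\phi_2$ is both the client's computing resource and its price.

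**Theorem 3.** (Regret Lower Bound.) *There is an absolute constant $\kappa>0$ with the following property. Let $T$ be polynomially bounded in $M$, and let $T$, the $J$ periods and $W\in[0,\infty]$ be computable from $M$ in time polynomial in $M$. Unless NP = RP, no policy with expected running time polynomial in $M$ guarantees either of the following on all basic networks with $M$ large:*

*(a) $\ \mathbb E[R(T)]\le\kappa M\Big(\dfrac{J}{1+W}+\sqrt J\Big)$;*

*(b) $\ \mathbb E[R(T)]\le\kappa MT$, in the case $J=1$ and $W<1/2$.*

*Proof.* See Appendix G. □

An efficient policy cannot find a selection that spends every budget exactly, so it is forced to save at some ESs. The network then lowers the success probabilities at the ESs that hold savings. The policy thus saves when money buys more, and spends when it buys less.

Theorems 1 and 3 show that, on basic networks with $32\le W\le\infty$, the optimal polynomial-time regret is

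$$\Theta\big(M(J/W+\sqrt J)\big)$$

unless NP = RP. They also show that randomization is essential. An oblivious network can simulate in advance a policy whose selections are a deterministic function of the instances. Such a policy therefore faces the bound for $J=T$ even when $J=1$.

## VII. Conclusion

We determined how the carry-over of unspent budget affects the computational cost of client selection in HFL. With bounded overlap, a constant carry-over removes the linear loss in oblivious networks. In reactive networks, the loss follows a tight trade-off between the carry-over and the number of reactions.

Two questions remain open. We do not know whether the $\log M$ term in Theorem 2 is necessary. Our results also do not cover the square-root utility that [1] uses for non-convex HFL, where fluctuations between rounds have a cost of their own.

## Appendix A. Proof of Lemmas 1 and 2

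**Bit-by-bit rounding.** Let $x$ be a fractional selection and $Q=\lceil\log_2(NMT)\rceil$. The *options* of client $n$ are the ESs covering it and the symbol $0$, which means "not selected."

Round each $x_{n,m}$ down to a multiple of $2^{-Q}$, and give option $0$ the mass needed to make the row sum one. The result $\tilde x$ spends no more than $x$ and loses at most $1/T$ in utility.

Now process the levels $j=Q,\dots,1$. At the start of level $j$, all entries are multiples of $2^{-j}$. Each row sums to one, so it has an even number of odd multiples. Pair these entries by a fixed rule. For each pair of options $i>i'$, make a *move* with a sign $\theta\in\{\pm1\}$: add $\theta2^{-j}$ to entry $i$ and subtract it from entry $i'$.

The entries stay nonnegative and become multiples of $2^{-j+1}$. After level $1$ they form a selection. A zero entry never changes.

**Proof of Lemma 1.** Let $x^t$ solve the linear relaxation of $\hat I^t$. For each pair $f=\{i,i'\}\subseteq\{0,\dots,M\}$ and each level $j$, keep a balance $\beta_{f,j}$, initially $0$. Draw independent uniform signs $\varepsilon_{f,j}$ once, at the start.

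When client $n$ needs a move on $f$ at level $j$, let $g=-1$ if $\beta_{f,j}>0$, and $g=1$ otherwise. Add $gc_n^t$ to $\beta_{f,j}$ and use the sign $\theta=\varepsilon_{f,j}g$. Then $|\beta_{f,j}|\le1$ at all times. Define

$$\xi_m^t=\sum_{t'\le t}\big(e_m^{t'}(s^{t'})-e_m^{t'}(\tilde x^{t'})\big)=\sum_{f\ni m}\sum_{j=1}^Q\pm2^{-j}\varepsilon_{f,j}\beta_{f,j}. \tag{4}$$

Here the balances are taken after round $t$, and the sign is $+$ exactly when $m=\max f$. At most $d+1$ pairs containing $m$ are ever used, so $|\xi_m^t|\le d+1$.

The inequality in (S1) follows from $e_m^t(\tilde x^t)\le b_m^t$. If $b_m^t=0$, column $m$ is zero and no move touches it. This gives the second part of (S1).

The matrices $\tilde x^t$ are fixed. By downward induction on $j$, the whole sequence of level-$j$ requests depends only on the signs of levels above $j$. The same is then true of the values $g$ and the balances at level $j$.

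Every move therefore has mean zero, so $\mathbb E[s^t]=\tilde x^t$. This proves (S3).

Each term of (4) also has mean zero. For two distinct terms $(f,j)$ and $(f',j')$ with $j\le j'$, the sign $\varepsilon_{f,j}$ is independent of all other factors in their product. The terms are thus orthogonal, and $\mathbb E[(\xi_m^t)^2]\le(d+1)\sum_j4^{-j}\le d+1$. This proves (S2). □

**Proof of Lemma 2.** We use the slots of [6]. Let $x$ solve the relaxation. For each ES $m$, lay out intervals of lengths $x_{n,m}$ on the positive line, in nonincreasing order of price. Cut the line into unit slots.

This defines a fractional matching between clients and slots. Write it as a convex combination of polynomially many matchings, and sample one. The resulting selection has mean $x$, and every full slot is matched.

Let $c(u)$ be the price at position $u$, taken right-continuous, and zero beyond the last interval. Slot $i$ contributes between $c(i)$ and $c(i-1)$ to the spending. This includes an unmatched slot, for which $c(i)=0$.

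By telescoping, $e_m(s)$ lies in a fixed interval of length at most one. Hence $\xi_m=e_m(s)-e_m(x)$ has mean zero and absolute value at most one, and (S1)–(S3) follow. □

## Appendix B. Proof of Lemma 3

Fix an ES and omit its index. Note that $H\ge D\ge2$. A positive repayment leaves $z\ge H-1$, so $z\ge0$ always.

Let $v^t$ be the value of $z+\xi$ after the selection of round $t$, before any Update Phase. Put $v^0=H+D$. We claim that

$$-D\le v^t\le H+D.$$

The lower bound is immediate. For the upper bound, assume inductively that $z\le H+D$ at the start of the block. There are two cases after the current repayment:

- If $z\le H$, then $v^t\le H+D$.
- If $z>H$, then every repayment in this block so far was $B$. By (S1), $\xi=0$, so $v^t=z\le H+D$.

The Update Phase sets $z=(v^t)_+\le H+D$, which continues the induction.

By (S1), and because $(v)_+\ge v$, we have $e^t(s^t)\le B+v^t-v^{t-1}$. Suppose that $w^{t-1}\ge H+D-v^{t-1}$, which holds for $t=1$. Then

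$$w^{t-1}+B-e^t(s^t)\ge H+D-v^t\ge0.$$

So the selection is affordable. Since $H+D-v^t\le H+2D\le W$, we also get $w^t\ge H+D-v^t$. This proves (1).

Next, condition on the history at the start of a block, including the network's data for that block. Let $z$ be the initial debt. The repayments in the block are now fixed, and so are the selector's inputs. Let $\rho$ be the total repayment and $z'$ the debt after the Update Phase. By (S2),

$$\mathbb E[z'^2]\le(z-\rho)^2+D.$$

If $\rho>0$, then $z-\rho\ge H-1\ge H/2$. Hence $z^2-(z-\rho)^2\ge2\rho(z-\rho)\ge H\rho$. Summing over the blocks gives

$$\mathbb E\sum_tr^t\le\frac{(H+D)^2+DJ'}{H}\le4H+\frac{DJ'}{H}.$$

Finally, $H\le D+\sqrt{DJ'}$ and $1/H\le2/W+1/\sqrt{DJ'}$. □

## Appendix C. Proof of Lemma 4

Apply the Azuma–Hoeffding inequality to the first $\nu$ observations of an arm. Their mean differs from the mean of their conditional expectations by more than $\sqrt{\Lambda/(2\nu)}$ with probability at most $2e^{-\Lambda}$. A union bound over the arms and $\nu\le T$ gives total failure probability at most $1/(KT)$.

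Outside this event, Assumption 1 and (3) give

$$0\le\bar p^t_{n,m}-p^t_{n,m}\le\min\{1,\ 2\eta+\sqrt{2\Lambda/\nu}\},$$

where $\nu$ is the arm's count at the start of the block. In particular, $\mathrm{OPT}(I^t)\le\mathrm{OPT}(\bar I^t)$.

By (1), at most $KT$ pairs are selected in total. The first $\ell$ selections of each arm contribute at most $A\ell$ altogether. At the $i$-th selection of an arm, we have $\nu\ge i-\ell$. If arm $a$ is selected $\nu_a$ times, the other selections therefore contribute at most

$$2\eta KT+\sum_a2\sqrt{2\Lambda\nu_a}\le2\eta KT+2\sqrt{2\Lambda AKT}.$$

Since $\mathrm{OPT}(I^t)\le K$, the sum in the lemma never exceeds $2KT$. The failure event thus adds at most $2$. □

## Appendix D. Proof of Theorem 1

Each positive repayment is at least one. Take an optimal selection for $\bar I^t$ and remove $\lceil r_m^t/c^{\min}\rceil\le2r_m^t/c^{\min}$ clients from ES $m$, or all its clients if it has fewer. The result fits the reduced budgets.

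Apply (S3) conditionally at the start of each block, and then Lemma 3. This gives

$$\mathbb E\sum_t\big[\mathrm{OPT}(\bar I^t)-\mu(s^t;\bar p^t)\big]\le1+\frac{2}{c^{\min}}\,\mathbb E\sum_{m,t}r_m^t\le1+\Psi(J'). \tag{5}$$

With known probabilities, $\bar I^t=I^t$ and $J'=J$, which proves the first claim.

With unknown probabilities, $\mathbb E[R(T)]$ is the sum of the left sides of (5) and Lemma 4. Put $\Gamma=(NM)^{\frac{\alpha}{2\alpha+2}}(KT)^{\frac{\alpha+2}{2\alpha+2}}$. The choices (2) give

$$\sqrt{AKT}\le2\Gamma,\qquad A\ell\le6\Gamma,\qquad \eta KT\le\sqrt2L\Gamma,\qquad \frac{M}{c^{\min}}\cdot\frac T\ell\le2\Gamma.$$

Moreover, $\sqrt{DJ'}\le\sqrt{DJ}+D+T/\ell$ and $DJ'/W\le DJ/W+T/\ell$. Hence $\Psi(J')=O(\Psi(J)+\Gamma)$, and the second claim follows. The stated values of $D$ come from Lemmas 1 and 2.

These two selectors satisfy (S3) with the fractional optimum in place of $\mathrm{OPT}$. Scaling column $m$ of a fractional solution by $1-r_m^t/B$ loses at most $r_m^t/c^{\min}$. The same proof therefore applies to the fractional benchmark. □

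## Appendix E. Proof of Lemma 5

Let $B=1$ and let all probabilities equal one. In each round, choose a pair of ESs uniformly and independently. These two share one client of price $1$, and each has a private client of price $1/2$. Every other ES has a private client of price $1$.

The relaxation serves all $M+1$ clients. A policy never does better, and it loses at least one whenever it omits a client.

The savings take at most $2W+1<M$ values, so some pair of ESs always has equal savings. Suppose that such a pair is chosen and all clients are selected. One of the two ESs spends $3/2$ and the other spends $1/2$. Then $\sum_m(W-w_m)^2$ increases by at least $1/4$.

This sum lies in $[0,M^3/4)$, so such an increase cannot occur in $M^3$ consecutive rounds. In each round, a pair with equal savings is chosen with conditional probability at least $M^{-2}$. The expected loss is therefore at least $M^{-2M^3}\lfloor T/M^3\rfloor$. □

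## Appendix F. Proof of Theorem 2

**Registers and tests.** For each level $j\le Q$, every ES keeps $P_j=2\Delta+k+j$ *registers*. Initially all registers are independent, and those of level $j$ are uniform on $[0,2^{10-j})$. If prices are multiples of $1/q_0$ for an integer $q_0$, the multiples of $2^{-j}/q_0$ in this interval can be used instead, with the same proof.

A *ticket* consists of a shared client $n$, two of its options $i>i'$, and a level $j$. In one round, each ES appears in at most $\Delta$ tickets of each level.

For a ticket, put $a=2^{-j}c_n^t$. Given level-$j$ registers $u$ of $i$ and $u'$ of $i'$, define

$$\theta=(-1)^{\lfloor u/a\rfloor},\qquad \iota(u,u')=(u+\theta a,\ u'-\theta a).$$

If $i'=0$, omit the second coordinate. The map $\iota$ is a measure-preserving involution that reverses $\theta$.

The registers *pass the test* if their image under $\iota$ lies in the allowed range. The passing set is invariant under $\iota$. A test can fail only if a register lies within $a$ of an end of its range. Independent uniform registers therefore fail with probability at most $4a/2^{10-j}\le2^{-8}$.

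**The selector.** Each round has three steps.

1. Process the tickets in a fixed order. For each ticket, test the next level-$j$ registers of its ESs that have not been tested in this round. Repeat until a test passes or one of these ESs has no such register left. Let $F$ be the set of clients that have a ticket with no passing test.
2. Find an optimal solution $x^t$ of the relaxation in which the rows of $F$ must be integral. To do so, enumerate these rows and solve one linear program for each choice. Break ties by a fixed rule.
3. Round $x^t$ bit by bit. A move of a shared client takes its sign $\theta$ from the passing registers of its ticket, and replaces them by their image under $\iota$. Moves of private clients use the ledgers $\{0,m\}$ of Appendix A.

Clients in $F$ need no moves, so step 3 is well defined. Every feasible integral selection is allowed in step 2. Hence, for every $F$,

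$$\mu(x^t;\hat p^t)\ge\mathrm{OPT}(\hat I^t). \tag{6}$$

**Stationarity.** We show by induction that the registers are independent and uniform at the start of every round.

Assume this for round $t$, and condition on the record of test outcomes of that round alone. The record determines $F$, $x^t$ and the registers used in each test. Different tests use disjoint registers, so the conditional law is a product. Each tested group is uniform on its passing or failing set, and the untested registers are uniform.

For a passing group, invariance under $\iota$ makes $\theta$ a uniform sign, independent of the two-point orbit of $\iota$. Thus, given the orbits and all other registers, the signs of the passing groups are independent and uniform.

Step 3 keeps the orbits and reverses the signs of the tickets that it uses. Whether a level-$j$ ticket is used depends only on the record and on the original signs at levels above $j$. This map on sign vectors is a bijection, since it can be inverted from level $Q$ downwards. It therefore preserves the conditional law. Averaging over the records completes the induction.

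**Selector properties.** The same conditioning shows that every move of a shared client has mean zero.

The registers and the matrices $x^t$ do not depend on the ledger signs. Conditionally on the initial registers, the proof of Lemma 1 therefore applies to the private clients, with $d=0$. Hence $\mathbb E[s^t]=\mathbb E[\tilde x^t]$, and (6) gives (S3).

Let $U_m^t$ be the sum of the registers of ES $m$ after round $t$. Let $\xi_m^t$ be $U_m^t-U_m^0$ plus the ledger term (4) for the private clients. Each move changes $\xi_m$ and the spending of $m$ by the same amount. This gives (S1) as before. Also,

$$|\xi_m^t|\le1+\sum_jP_j2^{10-j}\le1+2^{10}(2\Delta+k+2)\le D.$$

The variables $U_m^t$ and $U_m^0$ have the same law, and the ledger term has mean zero given the registers. Thus $\mathbb E[\xi_m^t]=0$, and

$$\mathbb E[(\xi_m^t)^2]\le1+4\operatorname{Var}(U_m^0)\le1+\frac13\sum_jP_j4^{10-j}\le1+\frac{2^{20}}9(2\Delta+k+2)\le D.$$

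This proves (S2).

**Running time.** Fix a round. Call $(m,j)$ *exhausted* if all level-$j$ registers of ES $m$ are tested, and let $\mathcal E$ be the set of exhausted pairs.

Fix a set $S$ of pairs $(m,j)$, and put $n_S=\sum_{(m,j)\in S}P_j$. At most $n_S$ tests involve a member of $S$. An exhausted pair takes part in at least $P_j-\Delta\ge P_j/2$ failed tests, and each test involves at most two pairs. So if $S\subseteq\mathcal E$, at least $n_S/4$ of the tests involving $S$ fail.

Given the earlier outcomes in the round, each test fails with probability at most $2^{-8}$. A union bound over the positions of the failures gives

$$\mathbb P(S\subseteq\mathcal E)\le2^{n_S}\,2^{-8n_S/4}=2^{-n_S}.$$

Every client in $F$ is covered by an ES with an exhausted level. The shared clients of one ES have $\prod_n(|\mathcal C_n^t|+1)\le2^\Delta$ joint assignments. Step 2 therefore solves at most $2^{\Delta|\mathcal E|}$ linear programs, and

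$$\mathbb E\big[2^{\Delta|\mathcal E|}\big]\le\sum_S2^{\Delta|S|}\,\mathbb P(S\subseteq\mathcal E)\le\prod_{m,j}\big(1+2^{\Delta-P_j}\big)\le\exp(M2^{-k}).$$

For $k=\lceil\log_2M\rceil$, this is less than $3$. □

## Appendix G. Proof of Theorem 3

We use the following theorem of Petrank [21], in the form also used in [4]. An instance of three-dimensional matching has disjoint sets $V_1,V_2,V_3$ of size $q$ and a family of triples in $V_1\times V_2\times V_3$. There is a constant $\gamma>0$ such that, even when every element lies in at most three triples, it is NP-hard to distinguish these cases:

- **Yes:** there are $q$ disjoint triples.
- **No:** every family of disjoint triples has size at most $(1-\gamma)q$.

We may assume that every element lies in some triple. Create one ES for each triple, so that $q\le M\le3q$.

**Hard and quiet rounds.** A *hard round* uses the gadget of [20]. Each element of $V_2\cup V_3$ supplies one client of price $1/2$. Each element of $V_1$ that lies in $k$ triples supplies $k-1$ clients of price $1$. Every client is covered by the triples containing its element.

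In a *quiet round*, each ES covers only one private client, of price $1$.

In both kinds of round, the covered clients have total price $M$. We have $N\le3M$ and $d\le6$. In the Yes case, both kinds admit a selection in which every ES spends exactly $1$. In a hard round, the matched triples take their two cheap clients, and each other triple takes an expensive one.

Call an ES *short* in a hard round if it spends at most $1/2$. Consider any selection, whether or not it respects the budgets. For each element of $V_1$, choose a triple containing it that receives no client of price $1$. A chosen triple that is not short holds both of its cheap clients, so these triples are pairwise disjoint. Consequently, in the No case every selection leaves at least $\gamma q$ ESs short.

**The network for (a).** The first round of each period is hard and the others are quiet. Put

$$G=\min\{W,\lceil\sqrt J\rceil\}+\tfrac12,\qquad g(w)=\tfrac12(1-w/G)_+ .$$

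Let $w_m^{(i)}$ be the savings of ES $m$ at the start of period $i$, and $w_m^{(J+1)}$ its final savings. Throughout period $i$, use the contexts

$$\phi_{n,m}=(\lambda_m^i,\,c_n),\qquad \lambda_m^i=\tfrac12+g(w_m^{(i)}).$$

Thus ES $m$ earns $\lambda_m^i$ for each unit of money that it spends.

Let $a_m^i$ be the length of period $i$ minus the spending of ES $m$ in that period. Define

$$\tilde R=\sum_{i,m}\lambda_m^ia_m^i.$$

In the Yes case, the Oracle earns $\sum_m\lambda_m^i$ in each round of period $i$, so $R(T)=\tilde R$.

**A pathwise bound.** By (1), and because the total price in a round is $M$,

$$0\le w_m^{(i+1)}\le w_m^{(i)}+a_m^i,\qquad \sum_ma_m^i\ge0.$$

It follows that

$$\sum_{i,m}a_m^i\ge\max_i\sum_mw_m^{(i)}. \tag{7}$$

Let $\Phi(w)=\int_0^wg(u)\,du$, which is nondecreasing. Writing $w=w_m^{(i)}$ and $a=a_m^i$, we have

$$g(w)a\ \ge\ \Phi(w_m^{(i+1)})-\Phi(w_m^{(i)})+\int_0^a\big(g(w)-g(w+u)\big)\,du. \tag{8}$$

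The integral is nonnegative for either sign of $a$, because $g$ is nonincreasing.

If ES $m$ is short in the hard round of period $i$, then $a\ge1/2$, since it cannot spend more than $1$ in a quiet round. If also $w\le G-1/2$, the integral is at least $\int_0^{1/2}u/(2G)\,du=1/(16G)$.

Let $Z$ count the pairs $(i,m)$ that satisfy both conditions. Sum (8), using $\Phi(0)=0$ and $\Phi\ge0$, and add half of (7). This yields

$$\tilde R\ \ge\ \frac12\max_i\sum_mw_m^{(i)}+\frac{Z}{16G}\ \ge\ 0. \tag{9}$$

Suppose now that every hard round has at least $\gamma q$ short ESs. There are two cases.

- At the start of every period, at most $\gamma q/2$ ESs have savings above $G-1/2$. Then $Z\ge\gamma qJ/2$.
- At the start of some period, more than $\gamma q/2$ ESs have such savings. This requires $W>G-1/2$, so $G-1/2=\lceil\sqrt J\rceil$. The first term of (9) is then at least $\gamma q\sqrt J/4\ge\gamma qJ/(4G)$.

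In both cases,

$$\tilde R\ge R_0:=\frac{\gamma qJ}{32G}\ge\frac{\gamma M}{480}\Big(\frac J{1+W}+\sqrt J\Big). \tag{10}$$

The last step uses $q\ge M/3$ and $G\le\min\{1+W,\ \tfrac52\sqrt J\}$.

**The reduction.** Let $\kappa=\gamma/960$, and suppose that a policy satisfies (a). Simulate it on this network, and accept if some hard round has fewer than $\gamma q$ short ESs.

A No instance is never accepted. For a Yes instance, $\tilde R\ge0$ and $\mathbb E[\tilde R]\le R_0/2$. By Markov's inequality and (10), we accept with probability at least $1/2$.

Stopping the simulation at four times a polynomial bound on its expected running time leaves acceptance probability at least $1/4$. Hence NP = RP.

**Part (b).** Make every round hard and set all $\lambda_m=1$. This network is oblivious. Spending is a multiple of $1/2$ and is at most $1+W<3/2$, so no ES ever spends more than $1$.

In the Yes case, $R(T)=\sum_{t,m}(1-e_m^t(s^t))$ is therefore a sum of nonnegative terms. If every round has at least $\gamma q$ short ESs, then

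$$R(T)\ge\gamma qT/2\ge\gamma MT/6\ge2\kappa MT.$$

The same reduction now applies. □
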